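# Uniqueness and Symmetry Breaking in Time-consistent Utility Deviation-Risk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the utility deviation-risk problem in the Black-Scholes market with risk aversion $\gamma(t)/x^{\beta-\alpha}$, which includes the mean-variance problem with state dependent risk aversion. The problem does not depend on the unit of wealth, and its known equilibrium invests a deterministic proportion $D(t)$ in the stock. We ask whether time variation of $\gamma$ can make an equilibrium proportion depend on wealth. We consider smooth positive $\gamma$ and feedback proportions that are bounded, with all their derivatives, in time and log-wealth. If every zero of $D$ has finite order, in particular if $\gamma$ is constant or real analytic, the known equilibrium is the only one. If $D$ has a zero, there are smooth coefficients arbitrarily close to $\gamma$ in the uniform norm with a continuum of further equilibria, periodic in log-wealth. Hence the time-consistent Hamilton-Jacobi-Bellman (HJB) equation can have many smooth solutions, and uniqueness survives all uniformly small changes of $\gamma$ if and only if $D$ never vanishes.

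**Keywords:** utility deviation-risk optimization, state dependent risk aversion, time-consistent HJB equation, non-uniqueness, parametric resonance.

**AMS MSC2020:** 49L20, 91G10, 35A02

## 1. Introduction

Dynamic mean-variance problems are time-inconsistent and are often treated as games among the investor's successive selves. Basak and Chabakauri [1] find an equilibrium for constant risk aversion, and Björk et al. [2] for risk aversion inversely proportional to wealth. Gu et al. [6] replace the mean by a power utility with exponent $\alpha$, and the variance by the deviation-risk $E[X^\beta]-(E[X])^\beta$. For the risk aversion $\gamma(t)/x^{\beta-\alpha}$ they obtain a *linear equilibrium*, which holds the amount $D(t)x$ in the stock. They suggest that the function $\gamma$ may describe business cycles.

This suggestion raises a question. The cycle acts in the same way at every level of wealth. Can it nevertheless produce an equilibrium whose proportion depends on wealth? The question bears on a problem left open in [6], the uniqueness of solutions of the time-consistent HJB equation.

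Existing results do not decide it. The uniqueness theorems in [2, 6] and in Liang et al. [11] concern integral equations for deterministic proportions, so they assume the symmetry at issue. Hu et al. [8] prove uniqueness for open loop equilibria, a different notion. For feedback equilibria with controlled diffusion, Lei and Pun [10] prove local well-posedness under ellipticity. Lü et al. [12] prove global well-posedness for uniformly elliptic problems whose costs depend on the initial time. The closest work on multiplicity is Lü et al. [13]. They show that every smooth non-multiplicative discount function admits some smooth one-dimensional model with two classical solutions. There the dynamics and costs are chosen for the purpose. Here the market, the utility and the risk measure are prescribed, and only one function of time is free.

Our results hold for all $\beta>1$ and $0\neq\alpha\le1$, for smooth positive $\gamma$, and within the smooth strategies of Definition 2.1.

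- If all zeros of $D$ have finite order, the linear equilibrium is unique (Theorem 2.4). This covers the model of [2] on every horizon, although the diffusion degenerates at the zeros of $D$.
- If $D$ has a zero, a uniformly small smooth change of $\gamma$ creates a continuum of equilibria with different value functions (Theorem 2.5). This answers the question of [6] in the negative. The two theorems together determine the interior of the set of $\gamma$ with a unique equilibrium (Corollary 2.6).
- On every horizon there is a $\gamma$ with a wealth dependent equilibrium that neither borrows nor sells short, and that the initial investor strictly prefers to the linear one at every wealth level (Theorem 3.3).

The mechanism is parametric resonance. The linearized HJB system has a Jordan block in its diffusion matrix, and the eigenvector of this block turns when $\gamma$ changes. A suitable cycle therefore amplifies ripples in log-wealth. We let bursts of cycles accumulate at a time where $D$ vanishes to infinite order. After each burst, the quadratic terms turn the amplified ripple into a longer one, which the next burst amplifies. The perturbation thus enters from infinite frequency.

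Two ideas are borrowed from other fields. Accumulating resonant bursts in a flat coefficient come from the hyperbolic counterexamples of Colombini and Spagnolo [5] and Colombini et al. [4]. Non-uniqueness through a quadratic cascade from high to low frequencies is used by Coiculescu and Palasek [3] for the Navier-Stokes equations.

Section 2 gives the model, the main results and the uniqueness proof. Section 3 treats constant, cyclic and constrained examples. Section 4 concludes. The Appendix constructs the wealth dependent equilibria.

## 2. Model and Main Results

Let $W$ be a standard Brownian motion. If the amount $\theta$ is held in the stock, wealth satisfies

$$dX(t)=[rX(t)+\theta(t)(\mu-r)]dt+\theta(t)\sigma\, dW(t). \tag{2.1}$$

The following assumptions are in force everywhere.

S1. The constants $r,\sigma,T$ are positive and $\mu>r$.

S2. $\alpha\le1$, $\alpha\ne0$ and $\beta>1$.

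S3. $\lambda(t,x)=\gamma(t)x^{\alpha-\beta}$ with $\gamma\in\mathcal G$, the set of positive $C^\infty$ functions on $[0,T]$. We give $\mathcal G$ the uniform norm.

For a feedback $\theta=\pi(t,x)x$, $x>0$, the objective is

$$J^\pi(t,x)=\tfrac1\alpha E_{t,x}[X(T)^\alpha]-\lambda(t,x)\big(E_{t,x}[X(T)^\beta]-(E_{t,x}[X(T)])^\beta\big). \tag{2.2}$$

The mean-variance case is $\alpha=1$, $\beta=2$. We write $C_b^\infty$ for smooth functions that are bounded with all their derivatives.

**Definition 2.1** *A strategy $\pi$ is regular if $(t,y)\mapsto\pi(t,e^y)$ is in $C_b^\infty([0,T]\times\mathbb R)$. It is a regular equilibrium if, in addition, for all $t<T$, $x>0$ and $\hat\pi\in\mathbb R$,*

$$\liminf_{h\downarrow0}\frac{J^\pi(t,x)-J^{\pi_h}(t,x)}h\ge0,$$

*where $\pi_h$ equals $\hat\pi$ on $[t,t+h)$ and $\pi$ afterwards.*

We use deviations in proportions because they keep wealth positive; see He and Jiang [7] and [11]. Let $\mathcal L^\theta=\partial_t+[rx+\theta(\mu-r)]\partial_x+\frac12\theta^2\sigma^2\partial_{xx}$. The time-consistent HJB equation of [6] is

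$$\begin{gathered}\max_\theta\Big\{\mathcal L^\theta M-\lambda\big[\mathcal L^\theta V+\tfrac12\beta(\beta-1)U^{\beta-2}(\theta\sigma\partial_xU)^2\big]\Big\}=0,\\ \mathcal L^{\theta^*}M=\mathcal L^{\theta^*}U=0,\end{gathered} \tag{2.3}$$

where $\theta^*$ is the maximizer and $(M,U,V)(T,x)=(x^\alpha/\alpha,x,0)$.

We reverse time and take logarithms. With $\vartheta=(\mu-r)/\sigma$ and $\bar\tau=\vartheta^2T$, set

$$\tau=\vartheta^2(T-t),\quad y=\log x+r(T-t),\quad \pi=\frac{\mu-r}{\sigma^2}a(\tau,y),\quad \kappa(\tau)=\frac{e^{-(\beta-\alpha)r(T-t)}}{\beta\gamma(t)}.$$

Dots denote $\tau$-derivatives and primes denote $y$-derivatives. Let $(p_1,p_2,p_3)=(\alpha,1,\beta)$, and define $\ell=(\ell_1,\ell_2,\ell_3)$ by

$$F_i:=E_{t,x}[X(T)^{p_i}]=e^{p_i(y+\ell_i(\tau,y))}. \tag{2.4}$$

Finally, put

$$w=(\kappa e^{\alpha\ell_1},\,e^{\beta\ell_2},\,-e^{\beta\ell_3}),\qquad \Gamma_i=\ell_i''+p_i(1+\ell_i')^2-(1+\ell_i'),$$

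$$P=\sum_iw_i(1+\ell_i'),\qquad Q=-\sum_iw_i\Gamma_i.$$

**Proposition 2.2** *If $\pi$ is regular, then $\ell\in C_b^\infty$ and*

$$\dot\ell_i=a(1+\ell_i')+\tfrac12a^2\Gamma_i,\qquad \ell_i(0,\cdot)=0. \tag{2.5}$$

*Such a $\pi$ is an equilibrium if and only if $P=aQ$ and $Q\ge0$. In that case $(F_1/\alpha,F_2,F_3-F_2^\beta)$ solves (2.3). Conversely, if $\ell\in C_b^\infty$ solves (2.5) with $\inf Q>0$ and $a=P/Q$, then $a$ defines a regular equilibrium and (2.4) holds.*

**Proof:** The process $Y(t)=\log X(t)+r(T-t)$ has drift $\vartheta^2(a-a^2/2)$ and volatility $\vartheta a$, both in $C_b^\infty$. Hence $E_{t,x}[e^{p_i(Y(T)-y)}]$ is bounded above and away from zero. Differentiation with respect to the initial point shows that it has bounded $y$-derivatives of all orders and that $F_i$ solves the backward equation. No ellipticity is needed for this; see [9, Sections 2.8-2.9].

For $\theta=(\mu-r)\sigma^{-2}\hat ax$ we have

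$$\mathcal L^\theta F_i=\vartheta^2p_iF_i\big[-\dot\ell_i+\hat a(1+\ell_i')+\tfrac12\hat a^2\Gamma_i\big].$$

This gives (2.5), which in turn bounds the time derivatives. By Itô's formula, deviating to $\hat a$ for a time $h$ changes (2.2) by $h\mathcal H+o(h)$, where

$$\begin{aligned}\mathcal H&=\tfrac1\alpha\mathcal L^\theta F_1+\lambda\beta F_2^{\beta-1}\mathcal L^\theta F_2-\lambda\mathcal L^\theta F_3\\&=\frac{\vartheta^2e^{\alpha y}}\kappa\big[(\hat a-a)P-\tfrac12(\hat a^2-a^2)Q\big].\end{aligned}$$

This is also the expression maximized in (2.3). It is nonpositive for all $\hat a$ exactly when $P=aQ$ and $Q\ge0$. The converse follows from the Feynman-Kac formula. □

For a linear strategy $a=b(\tau)$, we write $\bar\ell,\bar w,q$ for $\ell,w,Q$ and set $m_i=1+(p_i-1)b$. Then

$$\bar\ell_i=\int_0^\tau\big(b+\tfrac12(p_i-1)b^2\big),\qquad q=(1-\alpha)\bar w_1-(\beta-1)\bar w_3>0.$$

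The condition $P=bq$ becomes $\bar w\cdot m=0$, that is,

$$\kappa e^{\alpha\bar\ell_1}m_1=e^{\beta\bar\ell_3}m_3-e^{\beta\bar\ell_2}. \tag{2.6}$$

By [6, Proposition 3.1], this equation has a unique continuous solution $b$ for every positive $C^1$ function $\gamma$. The linear equilibrium is $D_\gamma=(\mu-r)\sigma^{-2}b$. The vector $\bar\ell$ solves an ordinary differential equation whose right side is analytic in $(\bar\ell,\kappa)$. Hence $D_\gamma$ is smooth, is real analytic if $\gamma$ is, and depends continuously on $\gamma$ in the uniform norm.

We always have $m_1>0$. Otherwise $b>0$, and since $\bar\ell_3\ge\bar\ell_2$, the right side of (2.6) would be positive while the left side is not. Setting $\tau=0$ now gives $b(0)>0$.

Call a smooth $b$ *attainable* if $m_1$ and the right side of (2.6) are positive. Then (2.6) defines a unique $\gamma\in\mathcal G$ with linear equilibrium $b$. Attainability is an open condition in the uniform norm, and the map $b\mapsto\gamma$ is continuous.

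Both main results rest on a normal form for $v=\ell-\bar\ell$. For small $(v,v',v'')$, equation (2.5) with $a=P/Q$ reads

$$\dot v=\mathcal F(\tau,v,v',v''),\qquad \mathcal F(\tau,0)=0, \tag{2.7}$$

where $\mathcal F$ is smooth, and analytic in its last nine variables. Where $b\ne0$, define

$$z=(\varphi,\psi,\chi),\qquad \varphi=\frac{\bar w\cdot v}{qb},\quad \psi=\frac{v_1}{m_1},\quad \chi=v_2-\psi.$$

Let $\mathsf Gz=(\psi-\varphi,0,0)$ and $\mathsf Hz=\frac12z+(0,\varphi,0)$. We use the norm $|z|^2=4|\varphi|^2+|\psi|^2+|\chi|^2$, for which

$$\operatorname{Re}\langle\mathsf Hz,z\rangle\ge\tfrac14|z|^2. \tag{2.8}$$

**Lemma 2.3** *Where $b\neq0$, we have $|v|\le C|z|$ and $|z|\le C|v|/|b|$, and (2.7) is equivalent to*

$$\dot z=\frac{\dot b}b\mathsf Gz+b^2\mathsf Hz''+E_0z+bE_1z'+\sum_{j\ge2}\mathcal N_j. \tag{2.9}$$

*The matrices $E_0(\tau),E_1(\tau)$ are bounded by $C$. Each $\mathcal N_j$ is a homogeneous polynomial of degree $j$ in $(z,z',z'')$, with coefficients bounded by $C^j/|b|$. The constant $C$ depends only on $\alpha,\beta,\bar\tau$ and upper bounds for $|b|$, $|\dot b|$ and $1/m_1$.*

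**Proof:** By (2.6), these quantities bound $\bar w$, $\dot{\bar w}$, $1/\bar w_3$ and $1/q$. This gives the comparison of $v$ and $z$. Cauchy's estimates for $\mathcal F$ give the bounds on $\mathcal N_j$.

A superscript $(j)$ will denote the part of degree $j$ in $v$. Since $\bar w\cdot v=qb\varphi$,

$$P^{(1)}=qb\varphi'+O(|v|),\qquad Q^{(1)}=-qb\varphi''+O(|v|+|v'|). \tag{2.10}$$

Write $\mathcal E$ for any linear term that is $O(|z|+|bz'|)$. Then

$$a^{(1)}=(P^{(1)}-bQ^{(1)})/q=b^2\varphi''+\mathcal E. \tag{2.11}$$

The linear part of (2.7) is

$$\dot v_i=m_ia^{(1)}+bv_i'+\tfrac12b^2\big(v_i''+(2p_i-1)v_i'\big).$$

As $m_2=1$, it gives $\dot\psi=b^2\varphi''+\frac12b^2\psi''+\mathcal E$ and $\dot\chi=\frac12b^2\chi''+\mathcal E$.

Differentiating $\bar w\cdot m=0$ gives $\dot{\bar w}\cdot m=q\dot b$. The first component of $v-\psi m$ is zero, and $\dot{\bar w}_2,\dot{\bar w}_3=O(|b|)$. Hence $\dot{\bar w}\cdot v=q\dot b\psi+b\mathcal E$. The term $a^{(1)}$ drops out of $\bar w\cdot\dot v$, so

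$$\partial_\tau(qb\varphi)=q\dot b\psi+\tfrac12qb^3\varphi''+b\mathcal E.$$

Dividing by $qb$ gives the first row of (2.9). □

**Theorem 2.4** *Let $\gamma\in\mathcal G$, and suppose that every zero of $D_\gamma$ in $[0,T]$ has finite order. Then $D_\gamma$ is the only regular equilibrium. This applies whenever $\gamma$ is real analytic on $[0,T]$.*

**Proof:** Take a regular equilibrium, and let $\tau_0$ be the largest time such that $v=0$ on $[0,\tau_0]$. Suppose $\tau_0<\bar\tau$ and put $u=\tau-\tau_0$. For small $u$ we have $Q\ge q/2$, so (2.7) holds. Since $v\in C_b^\infty$,

$$\|v(\tau)\|_{C^j}\le C_j\int_{\tau_0}^\tau\|v\|_{C^{j+2}}.$$

By iteration, every $C^j$ norm of $v$ vanishes to infinite order at $u=0$.

For small $u>0$ the hypothesis gives $|b|\ge cu^l$ for some $l\ge0$, and $|\dot b/b|\le C/u$. Set

$$\mathscr E_{y_0}(u)=\int_{\mathbb R}e^{-|y-y_0|}|z|^2dy,\qquad \mathscr E=\sup_{y_0}\mathscr E_{y_0}.$$

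Then $\mathscr E$ also vanishes to infinite order. On each unit interval, interpolation gives

$$\|v\|_{C^2}\le C\|v\|_{H^3}\le C\|v\|_{L^2}^{3/4}\|v\|_{H^{12}}^{1/4}\le C\mathscr E^{3/8}.$$

The nonlinear term in (2.9) is therefore bounded by

$$C\|v\|_{C^2}^2/|b|\le C\mathscr E^{3/4}/|b|\le C\mathscr E^{1/2}.$$

Now differentiate $\mathscr E_{y_0}$ and integrate by parts. By (2.8), the diffusion absorbs the terms containing $bz'$. This gives $\dot{\mathscr E}_{y_0}\le C\mathscr E/u$, uniformly in $y_0$. Grönwall's inequality yields

$$\mathscr E(u)\le(u/u_1)^C\mathscr E(u_1),\qquad 0<u_1<u.$$

Letting $u_1\downarrow0$ gives $\mathscr E(u)=0$, contrary to the choice of $\tau_0$. Hence $v=0$ and $a=b$.

If $\gamma$ is analytic, so is $D_\gamma$. Since $D_\gamma(T)>0$, its zeros have finite order. □

**Theorem 2.5** *Let $\gamma_0\in\mathcal G$, and suppose that $D_{\gamma_0}$ has a zero in $[0,T]$. Every uniform neighborhood of $\gamma_0$ contains a $\gamma\in\mathcal G$ with a regular equilibrium $\pi$ that is periodic in $\log x$ and depends on $x$. The strategies $\pi(t,cx)$, $c>0$, are all regular equilibria, and a continuum of them have pairwise different value functions. Each gives a $C^\infty$ solution of (2.3) at which the maximized expression is strictly concave in $\theta$.*

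**Proof:** The proof occupies Sections 5.1-5.5. □

**Corollary 2.6** *The interior in $\mathcal G$ of the set of coefficients with a unique regular equilibrium is $\{\gamma: D_\gamma>0\text{ on }[0,T]\}$.*

**Proof:** The latter set is open, and Theorem 2.4 applies to each of its elements. For any other $\gamma$, the function $D_\gamma$ has a zero because $D_\gamma(T)>0$. Theorem 2.5 then applies. □

## 3. Examples

### 3.1 Constant coefficient

The first example includes the model of Björk et al. [2].

**Proposition 3.1** *Let $\gamma$ be a positive constant. The linear equilibrium is the only regular equilibrium on every horizon. There is $T_*\in(0,\infty)$ such that uniqueness holds throughout a neighborhood of $\gamma$ in $\mathcal G$ if and only if $T<T_*$.*

**Proof:** The first claim follows from Theorem 2.4. As functions of $\tau$, neither $\kappa$ nor $b$ depends on $T$. By Corollary 2.6, it suffices to show that $b$ has a zero in $(0,\infty)$. The first zero is then $\vartheta^2T_*$.

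Suppose $b>0$ everywhere. Then $P=bq>0$, so

$$\bar w_1/|\bar w_3|>1-\bar w_2/|\bar w_3|.$$

The right side is positive and increasing for $\tau>0$. The logarithmic derivative of the left side is

$$-(\beta-\alpha)\big[r/\vartheta^2+\tfrac12b(1+m_1+\beta b)\big]\le-(\beta-\alpha)r/\vartheta^2.$$

The left side thus tends to zero, a contradiction. □

### 3.2 Cyclic risk aversion

Suppose that $\gamma$ is chosen so that $b=\delta g(s)$, where $s=\delta^2K^2\tau$ and $g$ is positive. On the mode $e^{\mathrm i\xi Ky}$, the first two terms of (2.9) give the model equation

$$\frac{dz}{ds}=\Big(\frac{g_s}g\mathsf G-\xi^2g^2\mathsf H\Big)z. \tag{3.1}$$

The component $\chi$ decouples and decays. With $\zeta=g(\varphi-\psi)$, the other two satisfy

$$\frac d{ds}\binom\psi\zeta=-\xi^2g^2\big(\tfrac12I+\mathsf N_g\big)\binom\psi\zeta,\qquad \mathsf N_g=\begin{pmatrix}1&1/g\\-g&-1\end{pmatrix}. \tag{3.2}$$

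This form also makes sense for discontinuous $g$. Since $\mathsf N_g^2=0$, all solutions decay when $g$ is constant and $\xi\ne0$. Alternating between two constants can make them grow.

**Proposition 3.2** *Let $\xi=1$, and let $g$ alternate between the value $1$ for a time $h$ and the value $H>1$ for a time $h/H^2$. The monodromy matrix of (3.2) has spectral radius greater than one if and only if*

$$\tfrac h2\big(H^{1/2}-H^{-1/2}\big)>\cosh\tfrac h2.$$

*This holds for $h=2$, $H=5$.*

**Proof:** The matrix is $e^{-h}(I-h\mathsf N_H)(I-h\mathsf N_1)$. Its determinant is $e^{-2h}$ and its trace is $e^{-h}[2-h^2(H+H^{-1}-2)]$. The spectral radius exceeds one exactly when the modulus of the trace exceeds $1+e^{-2h}$. This is the stated inequality. Finally, $4/\sqrt5>\cosh1$. □

**Remark 3.1** The minimum of $\cosh u/u$ over $u>0$ is about $1.509$. Cycles of this form can therefore resonate once the high position exceeds about $4.03$ times the low one.

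### 3.3 No short selling and no borrowing

Multiplicity also occurs on short horizons and under the usual portfolio constraints. Moreover, the linear equilibrium need not be the best one.

**Theorem 3.3** *For all parameters satisfying S1-S2, there are $\gamma\in\mathcal G$ and a wealth dependent regular equilibrium $\pi$ such that $\pi$ and $D_\gamma$ take values in $[0,1]$ and*

$$J^\pi(0,x)>J^{D_\gamma}(0,x)\quad\text{for every }x>0.$$

**Proof:** See Section 5.6. □

Both strategies withstand unconstrained deviations. They therefore remain equilibria when short selling or borrowing is prohibited.

## 4. Conclusions

Among regular strategies, the linear equilibrium of the utility deviation-risk model is unique for analytic $\gamma$ but need not be unique for smooth $\gamma$. Its uniqueness is stable under uniformly small changes of $\gamma$ exactly when it always holds a strictly positive stock position.

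The coefficients we construct oscillate infinitely often near one instant, and the resulting equilibria are very close to the linear one. We have not determined how far apart two equilibria can be, or whether Theorem 2.4 extends to merely measurable feedbacks.

## 5. Appendix

### 5.1 The basic profile

Let $z_*=(1,1,0)$. This is the direction in which the quadratic terms will feed each burst.

**Lemma 5.1** *There are a smooth $\Pi$-periodic function $g_0\ge1$, equal to $1$ near $0$, and constants $\Lambda>1$ and $C_0$ with the following properties. Let $\mathsf M(\xi)$ be the monodromy matrix of (3.1) for $g_0$ over $[0,\Pi]$, and let $\varrho(\xi)$ be its spectral radius.*

*(a) $\varrho(\xi)\le\min\{\Lambda,e^{C_0\xi^2}\}$ for all $\xi$.*

*(b) $\mathsf M(1)$ has a simple real eigenvalue of modulus $\Lambda$, with a real eigenvector $z^+(0)$. Its other eigenvalues have modulus less than one, and their invariant subspace $E^-$ does not contain $z_*$.*

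*(c) There is a smooth $g\ge1$, equal to $g_0$ on $(-\infty,0]$, nondecreasing on $[0,1]$ and constant on $[1,\infty)$, such that the following holds. The solution $z^+=(\varphi^+,\psi^+,0)$ of (3.1) with this $g$, with $\xi=1$ and with value $z^+(0)$ at $0$ satisfies*

$$\mathcal T:=\int_{\mathbb R}g^3\varphi^+(\varphi^++\psi^+)\,ds>0.$$

**Proof:** Approximate the cycle $h=2$, $H=5$ of Proposition 3.2 in $L^1$ by a smooth periodic $g_0$ with values in $[1,5]$ that equals $1$ on an interval. By (3.2), we can keep $\varrho(1)>1$.

Equation (3.2) also gives $\varrho(\xi)\le e^{C\xi^2}$, and (2.8) gives $\varrho(\xi)\to0$ as $|\xi|\to\infty$. So the even function $\varrho$ attains its maximum $\Lambda>1$ at some $\xi_*>0$. Replacing $g_0(s)$ by $g_0(s/\xi_*^2)$ moves the maximum to $1$. This proves (a).

At $\xi=1$, the monodromy matrix of (3.2) has determinant in $(0,1)$. Its eigenvalues are therefore real, one of modulus $\Lambda$ and one of modulus less than one. Let $z^+$ and $z^-$ be the corresponding real Floquet solutions. The multiplier of $\chi$ is also less than one.

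On an interval where $g_0=1$, both components of a nonzero solution of (3.2) are analytic, and neither vanishes identically. Move the origin to an interior point of this interval where $\psi^+\ne0$ and $\zeta^-\ne0$. Since $z_*$ has $\zeta=\chi=0$, it is not in $E^-$. This proves (b).

For (c), let $g$ increase from $1$ to a value $g_\infty$ on a short interval $[0,h]$ and stay constant afterwards. Then $z^+$ decays exponentially as $s\to\pm\infty$. Equation (3.1) with $\xi=1$ gives

$$(g\varphi\psi)_s=g_s\psi^2-g^3\varphi(\varphi+\psi).$$

Hence $\mathcal T=\int g_s(\psi^+)^2ds$. The integral over $s<0$ is fixed. By (3.2), the integral over $[0,h]$ tends to $(g_\infty-1)\psi^+(0)^2$ as $h\downarrow0$. Choose $g_\infty$ large and then $h$ small. □

### 5.2 Construction of the risk aversion

Let $b_0$ correspond to $\gamma_0$, and let $\tau^\circ>0$ be its largest zero. Let $\varsigma$ be the sign of $b_0$ on $(\tau^\circ,\bar\tau]$, with $\varsigma=1$ if this interval is empty.

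Choose an attainable $b_1$, as uniformly close to $b_0$ as we wish, with two properties. It vanishes on a left neighborhood of $\tau^\circ$. On $[\tau^\circ,\bar\tau]$, the function $\varsigma b_1$ is nonnegative and has finitely many intervals of monotonicity. Mollifying a piecewise linear approximation that vanishes near $\tau^\circ$ gives such a $b_1$.

Put $R=8C_0+1$, so that $R\ge8\log\Lambda$. Define

$$K_n=2^{n^2},\quad \omega_n=4^n,\quad \delta_n=\omega_n^{1/2}/K_n,\quad N_n=3\cdot2^n,\quad \epsilon_n=\Lambda^{-2^n}.$$

The $n$th burst will amplify a ripple of frequency about $K_n$ from size $\epsilon_n^4$ to size $\epsilon_n$. Its square has size $\epsilon_n^2=\epsilon_{n-1}^4$ and will start burst $n-1$.

Fix a large $n_0$. Set $\tau_{n_0-1}=\tau^\circ$ and, for $n\ge n_0$,

$$\tau_n=\tau_{n-1}-(\Pi+R)N_n/\omega_n-\omega_n^{-2},\qquad I_n=[\tau_n,\tau_{n-1}].$$

The $\tau_n$ decrease to a limit $\tau_\infty$, which lies inside the above neighborhood of $\tau^\circ$. On $I_n$ use the time $s=\omega_n(\tau-\tau_n)-\Pi N_n$, and define $b$ in three phases.

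- *Burst*, $-\Pi N_n\le s\le0$: $b=\varsigma\delta_ng(s)$.
- *Rest*, $0\le s\le RN_n$: again $b=\varsigma\delta_ng(s)$.
- *Ramp*, the remaining $\tau$-interval of length $\omega_n^{-2}$: $\varsigma b$ increases from $\delta_ng_\infty$ to $\delta_{n-1}$, along a rescaled copy of a fixed smooth step function.

Set $b=b_1$ on $[0,\tau_\infty]$ and $b=b_1+\varsigma\delta_{n_0-1}$ on $[\tau^\circ,\bar\tau]$.

On $I_n$ we have $|\partial_\tau^jb|\le C_j\delta_{n-1}\omega_n^{2j}$, which tends to zero for each $j$. Hence $b$ is smooth, and $b\to b_1$ in $C^\infty$ as $n_0\to\infty$. For large $n_0$ it is attainable and defines a $\gamma$ in the prescribed neighborhood of $\gamma_0$. The constant in Lemma 2.3 does not depend on $n_0$.

We now work on one interval $I_n$ and drop the index $n$ from the parameters. We write $A\lesssim B$ if $A\le L_nB$ for a sequence with $\log L_n=o(2^n)$, that is, $L_n=\epsilon^{-o(1)}$. Fixed powers of $K$ and $1/\delta$ are $\lesssim1$. All estimates refer to $n\to\infty$ and are uniform in times, frequencies and $n_0$.

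### 5.3 Linear estimates

Let $\Phi_k(\tau,\tilde\tau)$, $\tilde\tau\le\tau$, be the propagator of the linear part of (2.9) on the mode $e^{\mathrm iky}$, $k\in\mathbb Z$. By (2.8) and Young's inequality,

$$|\Phi_k(\tau,\tilde\tau)|\le\exp\int_{\tilde\tau}^\tau\Big[C\big(1+|\dot b/b|\big)-\tfrac18b^2k^2\Big]. \tag{5.1}$$

Put $\xi=k/K$. During the burst and the rest, the linear equation in the time $s$ is (3.1), with an error in its matrix of size

$$O(\omega^{-1}+\omega^{-1/2}|\xi|). \tag{5.2}$$

Call $k$ *slow* if $|k|\le2K_{n-1}$, and *resonant* if $0\le k-K_n\le2K_{n-1}$. Fix a closed ball $\mathcal Z\subset\mathbb C^3$ around $z_*$, of radius at most one, that is disjoint from $E^-$. Define the nondecreasing weight

$$\rho(\tau)=\Lambda^{N+\min(s,0)/\Pi}\in[1,\epsilon^{-3}].$$

**Lemma 5.2** *There is a constant $\Xi$ such that the following hold on $I_n$.*

*(a) $|\Phi_k(\tau,\tilde\tau)|\lesssim\rho(\tau)/\rho(\tilde\tau)$ for all $k$. If $|\xi|\ge\Xi$, then $|\Phi_k(\tau,\tilde\tau)|\lesssim e^{-\delta^2k^2(\tau-\tilde\tau)/16}$.*

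*(b) $|\Phi_k(\tau_{n-1},\tau_n)|\lesssim1$ for all $k$.*

*(c) If $k$ is slow, then $|\Phi_k|\le C$. If moreover $\tilde\tau$ precedes the ramp, then $\Phi_k(\tau_{n-1},\tilde\tau)z=(\psi,\psi,\chi)+o(1)|z|$.*

*(d) If $k$ is resonant and $z_0\in\mathcal Z$, then $\Phi_k(\tau,\tau_n)z_0=c\,\tilde z(s)$ for a scalar $c$ with $|c|=\epsilon^{-3+o(1)}$. Here $\tilde z\to z^+$ locally uniformly. Moreover, $|\tilde z|\le C\Lambda^{s/(2\Pi)}$ during the burst, $|\tilde z|\le Ce^{-s/8}$ during the rest, and $|\tilde z|\lesssim e^{-RN/8}$ during the ramp. These statements are uniform in $z_0$.*

**Proof:** (a) and (b). Before the ramp, $|\dot b/b|\le C\omega$. The integral of $|\dot b/b|$ over the rest and the ramp is $O(n)$. Since $b^2k^2\ge\delta^2k^2=\omega\xi^2$, estimate (5.1) proves both claims for $|\xi|\ge\Xi$ if $\Xi$ is large.

Now let $|\xi|\le\Xi$ and put $\bar\varrho=\max\{1,\varrho\}$. By (5.2), the propagator over each period of the burst is $\mathsf M(\xi)+o(1)$. Given $\eta>0$ and $\xi$, there is an operator norm in which $\|\mathsf M(\xi)\|<e^\eta\bar\varrho(\xi)$. This inequality persists for nearby $\xi$ and nearby matrices, so finitely many norms cover $|\xi|\le\Xi$.

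For large $n$, the propagator over $j\le N$ periods is thus at most $C_\eta e^{\eta N}\bar\varrho(\xi)^j$. As $\eta$ is arbitrary, it is $\lesssim\bar\varrho(\xi)^j$. Incomplete periods cost a constant factor. After the burst, (5.1) gives the bound $\lesssim e^{-\xi^2\Delta s/8}$ over a time $\Delta s$. Lemma 5.1(a) and $R\ge8C_0$ now yield (a) and (b).

(c) The equation $\dot z=(\dot b/b)\mathsf Gz$ has the propagator

$$z\mapsto\Big(\psi+\frac{b(\tilde\tau)}{b(\tau)}(\varphi-\psi),\ \psi,\ \chi\Big).$$

The ratio is at most $\max g$. It is $O(4^{-n})$ if $\tau=\tau_{n-1}$ and $\tilde\tau$ precedes the ramp. For slow $k$, the remaining coefficients have integral at most

$$C\int_{I_n}(1+b^2k^2)\le C\big(|I_n|+N\xi^2+\omega_{n-1}\omega_n^{-2}\big)=o(1).$$

Variation of constants gives (c).

(d) Here $\xi\to1$. After $j$ periods, write the solution as $c_jz^+(0)+u_j$ with $u_j\in E^-$. Give $E^-$ a norm in which $\mathsf M(1)$ is a contraction. The ratio $t_j=\|u_j\|/|c_j|$ is bounded at $j=0$, uniformly on $\mathcal Z$. As long as it remains bounded,

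$$|c_{j+1}|=(\Lambda+o(1))|c_j|,\qquad t_{j+1}\le t_j/\Lambda+o(1).$$

By induction it does remain bounded. It follows that $t_N=o(1)$ and $|c_N|=\Lambda^{N(1+o(1))}$.

Take $c=c_N$. Then $\tilde z(0)\to z^+(0)$, and (5.2) gives locally uniform convergence. The bound during the burst follows from $|c_{j+1}|\ge\Lambda^{1/2}|c_j|$. The other two bounds follow from (5.1). □

### 5.4 Nonlinear estimates

Let $\varpi(k)=\exp(\log^2(e+|k|)-1)$. The function $u\mapsto\log^2(e+u)-1$ is increasing and concave on $[0,\infty)$ and vanishes at $0$. Hence $\varpi(k+l)\le\varpi(k)\varpi(l)$. For $f=\sum_k\hat f_ke^{\mathrm iky}$, set

$$\|f\|=\sum_k(1+k^2)\varpi(k)|\hat f_k|.$$

This norm controls every $C^j$ norm. On the other hand, $\|e^{\mathrm iky}\|\lesssim1$ for $|k|\le4K$, because $\log\varpi(4K)=O(n^4)$.

Write $\Phi f$ for the linear solution with value $f$ at $\tau_n$. Write $\mathcal Df$ for the linear solution with source $f$ and value zero at $\tau_n$. Regard $\mathcal N_j$ as a symmetric complex multilinear form, and define

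$$\mathcal B(f_1,f_2)=\big(\mathcal D\mathcal N_2(\Phi f_1,\Phi f_2)\big)(\tau_{n-1}).$$

**Lemma 5.3** *For large $n$ and real $f$ with $\|f\|\le\epsilon^{7/2}$, equation (2.9) has a real smooth solution on $I_n$ with $z(\tau_n)=f$. It satisfies*

$$\sup_{I_n}\|z\|\lesssim\epsilon^{-3}\|f\|,\qquad \|z(\tau_{n-1})-\mathcal B(f,f)\|\lesssim\|f\|+\epsilon^{-9}\|f\|^3.$$

*Moreover, $\|\mathcal B(f_1,f_2)\|\lesssim\epsilon^{-6}\|f_1\|\|f_2\|$. The factor $\epsilon^{-6}$ improves to $\epsilon^{-3}$ if $f_2$ has only slow frequencies.*

**Proof:** For functions on $I_n$ with continuous Fourier coefficients, put

$$[u]=\sum_k\varpi(k)\sup_{I_n}\frac{|\hat u_k|}\rho,\qquad [u]_2=[u]+[u''].$$

Then $[u']\le[u]_2$ and $[u_1u_2]\le\epsilon^{-3}[u_1][u_2]$.

Lemma 5.2(a) gives $[\Phi f]_2\lesssim\|f\|$ and $[\mathcal Du]_2\lesssim[u]$. For the latter, we use $1+k^2\lesssim1$ when $|\xi|\le\Xi$. For larger $|\xi|$ we use

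$$k^2\int_0^\infty e^{-\delta^2k^2t/16}dt=16/\delta^2\lesssim1.$$

By Lemma 2.3, with $L_n$ independent of $j$,

$$[\mathcal D\mathcal N_j(u_1,\dots,u_j)]_2\le L_nC^j\epsilon^{-3(j-1)}\prod_i[u_i]_2.$$

Since $\epsilon^{-3}[\Phi f]_2\lesssim\epsilon^{1/2}$, the map $z\mapsto\Phi f+\sum_j\mathcal D\mathcal N_j(z,\dots,z)$ is a contraction on the ball of radius $2[\Phi f]_2$. Its fixed point is real and is continuous in time with values in every $C^j$. It is therefore a smooth solution.

We have $[z-\Phi f]_2\lesssim\epsilon^{-3}\|f\|^2$. Substituting once more gives

$$[z-\Phi f-\mathcal D\mathcal N_2(\Phi f,\Phi f)]_2\lesssim\epsilon^{-6}\|f\|^3.$$

The stated estimates follow from $\|u(\tau)\|\le\epsilon^{-3}[u]_2$ and Lemma 5.2(b).

If $f_2$ is slow, Lemma 5.2(c) bounds $\Phi f_2$ without the weight $\rho$. The factor $\epsilon^{-3}$ in the product estimate is then not needed. □

**Lemma 5.4** *Let $k_1,k_2$ be resonant, let $z_1,z_2\in\mathcal Z$, and let $c_1,c_2$ be the scalars from Lemma 5.2(d). Then*

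$$\mathcal B\big(z_1e^{\mathrm ik_1y},\overline{z_2}e^{-\mathrm ik_2y}\big)=\varsigma c_1\overline{c_2}\,\omega^{1/2}K\,\mathcal T\,\big(z_*+o(1)\big)e^{\mathrm i(k_1-k_2)y}, \tag{5.3}$$

$$\big\|\mathcal B\big(z_1e^{\mathrm ik_1y},z_2e^{\mathrm ik_2y}\big)\big\|\lesssim1. \tag{5.4}$$

**Proof:** We first compute $\mathcal N_2$ before the ramp, where $|b|$ is comparable to $\delta$. The error terms refer to its value on two modes with bounded $z$-amplitudes and frequencies at most $2K$ in modulus. Recall that $\delta K=\omega^{1/2}$ and $\omega\le K$.

By (2.10) and (2.11),

$$a^{(1)}=b^2\varphi''+O(\omega^{1/2}),\qquad Q^{(1)}=-qb\varphi''+O(K).$$

Also $P^{(2)}=O(K)$ and $Q^{(2)}=O(K^2)$. The identity $aQ=P$ gives $qa^{(2)}=P^{(2)}-bQ^{(2)}-a^{(1)}Q^{(1)}$. Hence

$$a^{(2)}=b^3(\varphi'')^2+O(\omega K).$$

The quadratic part of (2.7) is

$$\begin{aligned}\mathcal F_i^{(2)}&=m_ia^{(2)}+a^{(1)}v_i'+\tfrac12(p_i-1)(a^{(1)})^2\\&\quad+ba^{(1)}\big(v_i''+(2p_i-1)v_i'\big)+\tfrac12p_ib^2(v_i')^2\\&=b^3\varphi''(m_i\varphi''+v_i'')+O(\omega K).\end{aligned}$$

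Using $\bar w\cdot m=0$ and $\bar w\cdot v=qb\varphi$ in the first expression gives $\bar w\cdot\mathcal F^{(2)}=O(\omega^2)$. Therefore

$$\mathcal N_2=\big(O(\omega^{3/2}K),\ \ b^3\varphi''(\varphi''+\psi'')+O(\omega K),\ \ b^3\varphi''\chi''+O(\omega K)\big).$$

Insert the linear solutions from Lemma 5.2(d). Note that $b^3K^4=\varsigma g^3\omega^{3/2}K$ and $d\tau=ds/\omega$.

The frequency $k_1-k_2$ is slow. By Lemma 5.2(c), up to $o(1)$, its propagator discards the first component of the source and replaces it by the second. The third component contributes nothing in the limit, because $z^+$ has $\chi=0$. The exponential bounds in Lemma 5.2(d) permit dominated convergence, so the burst and the rest together give the right side of (5.3). The ramp contributes $\lesssim|c_1c_2|e^{-RN/4}$, which is negligible.

For (5.4), the source during the burst is $\lesssim\epsilon^{-6}\Lambda^{s/\Pi}$, and the propagator from $s$ to $0$ is $\lesssim\Lambda^{-s/\Pi}$. For $s\ge0$ the source is $\lesssim\epsilon^{-6}e^{-s/4}$. Since $k_1+k_2\ge2K$, estimate (5.1) shows that the propagator from $s\ge0$ to the end of $I_n$ is $\lesssim e^{-(RN-s)/4}$. The total is

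$$\lesssim\epsilon^{-6}e^{-RN/4}=\Lambda^{2N}e^{-RN/4}\le1.\qquad\square$$

### 5.5 Proof of Theorem 2.5

Define sets of frequencies by

$$\mathcal S_{n_0}=\{K_{n_0}\},\qquad \mathcal S_n=\{K_n\}\cup(K_n+\mathcal S_{n-1}).$$

The set $\mathcal S_n$ has at most $n$ elements, all resonant for $I_n$. Fix $n_1>n_0$. We build a solution starting at $\tau_{n_1}$, with estimates that do not depend on $n_1$.

*Step 1: Directions and amplitudes.* Set $z_{n_1,k}=z_*$ for $k\in\mathcal S_{n_1}$. For $n=n_1,\dots,n_0+1$ and $k\in\mathcal S_{n-1}$, formula (5.3) lets us write

$$2\mathcal B\big(z_{n,K_n+k}e^{\mathrm i(K_n+k)y},\ \overline{z_{n,K_n}}e^{-\mathrm iK_ny}\big)=d_{n,k}\,z_{n-1,k}\,e^{\mathrm iky},$$

with $z_{n-1,k}\in\mathcal Z$ and $|d_{n,k}|=\epsilon_n^{-6+o(1)}$. This defines all the directions.

Next define amplitudes, in increasing order of $n$, by

$$A_{n,K_n}=\epsilon_n^4,\qquad A_{n,K_n+k}=\frac{A_{n-1,k}}{d_{n,k}\,\epsilon_n^4}.$$

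Since $\epsilon_{n-1}^4=\epsilon_n^2$, the quantity $\max_k\big|\log(|A_{n,k}|/\epsilon_n^4)\big|$ grows by at most $o(2^n)$ from $n-1$ to $n$. Hence $|A_{n,k}|=\epsilon_n^{4+o(1)}$. Put

$$f_n=2\operatorname{Re}\sum_{k\in\mathcal S_n}A_{n,k}z_{n,k}e^{\mathrm iky}.$$

For $n>n_0$, expand $\mathcal B(f_n,f_n)$ into pairs of modes. There are three kinds.

- The pairs $\pm(K_n+k,-K_n)$ with $k\in\mathcal S_{n-1}$ give exactly $f_{n-1}$.
- The other pairs of opposite sign have total frequency in $\mathcal S_{n-1}-\mathcal S_{n-1}$, which is slow for $I_{n-1}$. Call their sum $h_{n-1}$. By Lemma 5.3, $\|h_{n-1}\|\lesssim\epsilon_n^2=\epsilon_{n-1}^4$.
- The pairs of equal sign contribute $\lesssim\epsilon_n^8$, by (5.4).

Set $h_{n_1}=0$. If $n_0$ is large, then $\|f_n\|+\|h_n\|\le\epsilon_n^{3.9}$ for all $n_0\le n\le n_1$.

*Step 2: An exact solution.* Start (2.9) from $z(\tau_{n_1})=f_{n_1}$. We claim that

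$$\|z(\tau_n)-f_n-h_n\|\le\epsilon_n^5,\qquad \sup_{I_n}\|z\|\le\epsilon_n^{1/2},\qquad n_0\le n\le n_1. \tag{5.5}$$

Suppose that the first bound holds at $n$. Lemma 5.3 provides the solution on $I_n$ and the second bound. It also gives

$$\|z(\tau_{n-1})-\mathcal B(f_n,f_n)\|\lesssim\epsilon_n^{3.9}+\epsilon_n^{2.7}+\epsilon_n^{4.8}+\epsilon_n^{2.9}. \tag{5.6}$$

The four terms come from the linear part, the cubic remainder, the pairs containing $h_n$, and the pairs containing the error in (5.5). Each exponent exceeds $5/2$, and $\epsilon_n^{5/2}=\epsilon_{n-1}^5$. For $n>n_0$, Step 1 therefore gives the first bound at $n-1$. This proves (5.5).

*Step 3: Continuation to $\bar\tau$.* Take $n=n_0$. By (5.6), $\|z(\tau^\circ)\|\lesssim\epsilon^2$. On $[\tau^\circ,\bar\tau]$ we have $|b|\ge\delta$. Since $b$ has a fixed number of intervals of monotonicity there, $\int|\dot b/b|=O(n_0^2)$. Estimate (5.1) then gives

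$$|\Phi_k(\tau,\tilde\tau)|\lesssim e^{-\delta^2k^2(\tau-\tilde\tau)/8}.$$

The contraction argument of Lemma 5.3, now with weight $1$, extends the solution to $\bar\tau$ with $\|z\|\le\epsilon$.

*Step 4: The limit.* Let $n_1\to\infty$. On each interval $[\tau_n,\bar\tau]$, the solutions are bounded in every $C^j$ norm in $y$. By the equation, so are their time derivatives. The Arzelà-Ascoli theorem and a diagonal argument give a periodic solution on $(\tau_\infty,\bar\tau]$. The corresponding $v$ solves (2.7) and satisfies $\|v\|_{C^j}\le C_j\epsilon_n^{1/2}$ on $I_n$.

Set $v=0$ on $[0,\tau_\infty]$. Then $v$ is continuous in time with values in every $C^j$. The function $\mathcal F$ in (2.7) is smooth across $\tau_\infty$. So $v$ solves (2.7) on all of $[0,\bar\tau]$, and differentiating the equation shows that $v\in C_b^\infty$. Since $v$ is small, $Q\ge q/2$. By Proposition 2.2, $\ell=\bar\ell+v$ gives a regular equilibrium $\pi$ and a smooth solution of (2.3), with strict concavity in $\theta$.

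*Step 5: Dependence on wealth.* The value function is

$$J^\pi=\kappa^{-1}e^{\alpha y}\big[w_1/\alpha+(w_2+w_3)/\beta\big].$$

Expanding in $v$ gives, for $\tau>\tau_\infty$,

$$\kappa e^{-\alpha y}(J^\pi-J^{D_\gamma})=qb\varphi+O(|z|^2). \tag{5.7}$$

Take $n=n_0$ and $\tau=\tau_{n_0}$. By (5.5) and the choice of $\mathcal Z$, we have $|\hat\varphi_K|\ge\epsilon^4/4$ and $\|z\|\le2\epsilon^{3.9}$. Both bounds pass to the limit. Since $\delta\epsilon^4$ is much larger than $\epsilon^{7.8}$, the function (5.7) has a nonzero Fourier coefficient at $K$.

Thus $e^{-\alpha y}J^\pi$ is periodic and nonconstant in $y$, and so $\pi$ depends on $x$. The system in Proposition 2.2 is invariant under translations of $y$. Hence every $\pi(t,cx)$ is an equilibrium. Distinct translations within one minimal period of (5.7) give distinct value functions. □

### 5.6 Proof of Theorem 3.3

Choose a smooth $b_0\ge0$ with $b_0(0)>0$ and $b_0=0$ on $[\bar\tau/2,\bar\tau]$. Take it small enough that $m_1>0$ and $(\mu-r)\sigma^{-2}b_0<1$. It is attainable, because $m_3(0)>1$ and $\bar\ell_3>\bar\ell_2$ for $\tau>0$. Apply the construction with $b_1=b_0$, $\tau^\circ=\bar\tau$ and $\varsigma=1$.

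We have $a=b$ on $[0,\tau_\infty]$. On $I_n$,

$$|a-b|\le C\epsilon_n^{1/2}\le\delta_n\le b\le\delta_{n-1}.$$

For large $n_0$, both strategies therefore take values in $[0,1]$.

Now take $n=n_0$. The set $\mathcal S_{n_0}$ has one element. So (5.3), (5.4) and (5.6) give, uniformly in $y$ and $n_1$,

$$z(\bar\tau)=2\epsilon^8|c|^2\omega^{1/2}K\,\mathcal T\,\big(z_*+o(1)\big)+O(\epsilon^{5/2}),\qquad |c|=\epsilon^{-3+o(1)}.$$

Since $\mathcal T>0$, it follows that $\varphi(\bar\tau,y)\ge\epsilon^{9/4}$ and $|z(\bar\tau,y)|\le\epsilon^{7/4}$ for all $y$. These bounds pass to the limit $n_1\to\infty$. At $t=0$, the right side of (5.7) is therefore at least $q\delta\epsilon^{9/4}-C\epsilon^{7/2}$, which is positive for large $n_0$. □
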